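# Two-Sample IV: Minimax Efficiency and Power with a Compressed Robust Variance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient two-step estimator and the Hansen test for two-sample IV need only summary statistics, but with $k$ instruments these include a $k\times k$ robust variance matrix from the outcome sample. We determine how far this requirement can be reduced. We use the normal model for the two coefficient vectors, with $k\to\infty$, a strong first stage and heteroskedasticity bounded by a variance ratio $\kappa$. The robust matrix is replaced by an arbitrary message of $L$ bits, prepared without sight of the treatment sample. If $L=o(k^2)$ and the effect size is unrestricted, no message and no estimator improves on the worst-case efficiency of two-sample two-stage least squares. If the reduced-form concentration parameter is $\mu^2\to\infty$, with $\mu^2/k\to\phi<\infty$, the threshold for full efficiency is $k\mu^2$ bits. For $k\ll L\ll k\mu^2$ the minimax efficiency is exactly
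$$1-\frac{2}{2+\phi}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,$$
and a closed-form estimator attains it. If also $\mu^2\gg\sqrt k$, the threshold for overidentification testing is $\mu^4$ bits. Below it, the best test needs, in the worst case, $\kappa$ times the noncentrality that the Hansen test needs. We also obtain the minimax efficiency for a fixed nonzero effect.

## 1 Introduction

Two-sample instrumental variables methods go back to Klevmarken (1982) and Angrist and Krueger (1992); see also Inoue and Solon (2010). They combine a regression of an outcome on instruments in one data set with a regression of a treatment on the same instruments in another. Often the analyst sees neither data set and works from what their holders have published, as in Mendelian randomization (Zhao et al., 2019).

Kasenally, Guan and Windmeijer (2026), henceforth KGW, obtain an efficient two-step estimator and a Hansen $J$-test from six published objects. Each sample supplies a coefficient vector, a homoskedastic variance matrix and a robust variance matrix. Under heteroskedasticity, the gain over two-sample two-stage least squares (ts2sls) comes from the robust matrices. The one from the outcome sample has $k(k+1)/2$ distinct entries and must be published afresh for every outcome. One might hope that something shorter would do, such as standard errors, a low-rank approximation, a few bootstrap draws, or a summary designed for the purpose.

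We give lower bounds for all such summaries, together with procedures that attain them. The setting, described in Section 2, is the normal model for the coefficient vectors with many instruments, a strong first stage and bounded heteroskedasticity. The analyst keeps five of the six objects. The sixth is replaced by any $L$ bits that the holder of the outcome sample can compute without seeing the other sample.

Section 3 shows that with $o(k^2)$ bits ts2sls is minimax over unrestricted effect sizes. In this sense the size of KGW's summary cannot be reduced in order. The result follows from a finer one, in which the loss is governed by the strength of the *reduced form*. When the robust reduced-form $F$-statistic $F_y$ stays bounded, a short summary can remove the fraction $(F_y-1)/(F_y+1)$ of the worst-case efficiency loss of ts2sls, and asymptotically no more. Section 4 treats overidentification tests, for which the best use of a short summary is to recentre and rescale the Sargan statistic. Section 5 evaluates the bounds.

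The closest earlier results are in the literature on communication complexity. Arjevani and Shamir (2015, Theorem 3) show that minimizing a sum of $k$-dimensional quadratics held by different machines, in one round, requires order $k^2$ bits to beat a trivial method by more than a constant factor. Their target is a vector, whereas ours is a scalar, for which far fewer bits can suffice. Andoni et al. (2016) show that approximating a positive semidefinite quadratic form to relative error $\varepsilon$ takes about $k/\varepsilon^2$ bits. This suggests the order of our thresholds, since the denominator of the two-step estimator is such a form. It does not bound the risk of other estimators, and ours recovers part of the efficiency gain without that denominator.

Statistical lower bounds under communication constraints, such as those of Barnes, Han and Özgür (2020), usually compress the observations. Here the coefficient vectors are seen exactly, and what is compressed is the knowledge of how to weight them. The worst-case efficiency of unweighted least squares is the classical Kantorovich bound (Bloomfield and Watson, 1975). We show that it binds all estimators based on short summaries. Our use of a transport inequality in a converse argument is in the spirit of Polyanskiy and Wu (2016).

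## 2 Model

There is one treatment, there are $k$ instruments, and covariates have been partialled out. Write $Y$ for the estimated reduced-form coefficients in sample 1 and $X$ for the estimated first-stage coefficients in sample 2. These are $\hat\pi_{y,1}$ and $\hat\pi_{x,2}$ in KGW. We take their limiting distributions as exact,
$$Y\sim\mathcal N(\beta\pi,A),\qquad X\sim\mathcal N(\pi,B),\tag{1}$$
with $X$ and $Y$ independent, $\pi\neq0$, and each variance matrix known to the holder of that sample. We allow $B=0$, a known first stage.

The instrument matrix of sample 1 is normalized to $Z_1'Z_1=I$, which amounts to treating the homoskedastic variance matrix as public. The sample size is then absorbed in $\pi$, and the ts2sls estimator is $\tilde\beta=X'Y/X'X$. The two-step estimator uses the weight matrix $(A+\tilde\beta^2B)^{-1}$, and its asymptotic variance is
$$\sigma_{2s}^2=(\pi'\Omega^{-1}\pi)^{-1},\qquad \Omega=A+\beta^2B.$$

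An *$L$-bit release* is a measurable function $M=M(Y,A,\xi)$ with at most $2^L$ values, where $\xi$ is a public random vector independent of the data. Estimators and tests are arbitrary functions of $(X,Y,B,M,\xi)$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Limits are taken as $k\to\infty$, with $L$ depending on $k$. Throughout, $\epsilon_k\to0$ is a given positive sequence, $\kappa>1$ is a known constant, and
$$\rho=\frac{\kappa-1}{\kappa+1}.$$
The reduced-form concentration parameter is $\lambda^2=\beta^2\pi'A^{-1}\pi$. We consider two alternative sets of parameter values.

**Assumption 1.** *Moderate reduced form.* For a given sequence $\mu\to\infty$ with $\mu^2/k\to\phi\in[0,\infty)$,
$$I\preceq A\preceq\kappa I,\qquad \mu^2\le\lambda^2\le2\mu^2,\qquad \|\beta^2B\|\le\epsilon_k,\qquad \operatorname{tr}(\beta^2B)\le\epsilon_k\mu.$$

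The first condition holds when the error covariance matrix in sample 1 has eigenvalues in $[1,\kappa]$. The last two say that first-stage noise adds negligible variance and bias. In particular $|\pi|^2/\operatorname{tr}B$, the concentration parameter behind KGW's effective $F$-statistic, is of larger order than $\mu$.

**Assumption 2.** *Strong reduced form.*
$$I\preceq\Omega\preceq\kappa I,\qquad \beta^2|\pi|^2\ge k^2/\epsilon_k.$$

This describes a fixed nonzero effect when the sample sizes grow quickly relative to $k$. Both samples may now contribute to the variance.

The *worst-case efficiency* of an estimator is defined by
$$\frac1{\operatorname{eff}(\hat\beta)}=\lim_{T\to\infty}\limsup_{k\to\infty}\ \sup_{(\beta,\pi,A,B)}\mathbb E\min\Big\{\frac{(\hat\beta-\beta)^2}{\sigma_{2s}^2},\,T\Big\},\tag{2}$$
with the supremum over the set under consideration. The truncation removes any need for the estimator to have moments.

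Our lower bounds also cover messages computed from microdata. In the designs used to prove them, the eigenvalues $a_j$ of $A$ are fixed and only the eigenvectors vary. Let sample 1 consist of $k$ groups of $n_0\ge2$ observations. Give those in group $j$ the $j$th unit eigenvector divided by $\sqrt{n_0}$ as instrument vector, and independent $\mathcal N(0,a_j)$ errors. Then $Z_1'Z_1=I$, and $Y$ has exactly the law in (1). The data are a function of $(Y,A)$ and the OLS residuals. The residuals are independent of everything else and can be included in $\xi$.

## 3 Estimation from a Short Release

### 3.1 Moderate reduced form

Under Assumption 1 the efficient estimator is asymptotically $X'A^{-1}Y/X'A^{-1}X$. Publishing the vector $A^{-1}Y$ gives the numerator. The denominator is the difficulty, because the holder of $A$ does not know $X$. However, $Y$ is a noisy multiple of $X$ and can partly take its place.

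Let $m=\beta\pi$, $e=Y-m$, $c=2/(\kappa+1)$ and $R=A^{-1}-cI$, so that $\|RA\|\le\rho$. The efficient estimator is driven by $S=m'A^{-1}e$, which has variance $\lambda^2$. The ts2sls estimator is driven by $cm'e$. The difference is $m'Re$. Replacing $m$ by $Y$ in this term and subtracting the mean leads to
$$\psi=cm'e+\omega\{Y'Re-\operatorname{tr}(RA)\}$$
for a weight $\omega$. The subtraction is the usual errors-in-variables correction, which Ye, Shao and Kang (2021) apply to the first stage. We have
$$S-\psi=(1-\omega)m'Re-\omega\{e'Re-\operatorname{tr}(RA)\}.$$
The two terms are uncorrelated, so $\operatorname{var}(S-\psi)\le\rho^2\{(1-\omega)^2\lambda^2+2k\omega^2\}$. With $\omega=\lambda^2/(\lambda^2+2k)$ it follows that
$$\operatorname{corr}^2(\psi,S)\ge1-\frac{\operatorname{var}(S-\psi)}{\operatorname{var}(S)}\ge1-\frac{2k\rho^2}{2k+\lambda^2}.\tag{3}$$

Let $F_y=Y'A^{-1}Y/k$ be the robust reduced-form $F$-statistic. The estimator that corresponds to $\psi$ is
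$$\hat\beta_{rf}=\frac{c\tilde\beta X'Y+\hat\omega\{Y'RY-\operatorname{tr}(RA)\}}{cX'Y+\hat\omega X'RY},\qquad \hat\omega=\max\Big\{0,\frac{F_y-1}{F_y+1}\Big\}.\tag{4}$$
It depends on $A$ only through the vector $A^{-1}Y$ and the number $\operatorname{tr}A$. Our main result is that its worst case cannot be improved with $o(k\mu^2)$ bits.

**Theorem 1.** *Consider the parameter values in Assumption 1.*

*(a) If $L=o(k\mu^2)$, every release and estimator satisfy*
$$\operatorname{eff}(\hat\beta)\le1-\frac{2\rho^2}{2+\phi}.$$
*This remains true if the set is restricted to $B=0$.*

*(b) If $L/k\to\infty$, there is a release from which (4) can be computed accurately enough to have efficiency at least $1-2\rho^2/(2+\phi)$.*

*(c) If $L/(k\mu^2)\to\infty$, some release and estimator have efficiency at least 1.*

All proofs are in the Appendix. For (a), we give $A$ random eigenvectors and let a change in $\beta$ be accompanied by a transfer of first-stage strength between the high-variance and low-variance directions. A short release cannot reveal this transfer directly. The information that remains about $\beta$ matches (3).

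At $\phi=0$ the bound is $1-\rho^2=4\kappa/(\kappa+1)^2$, which gives the following.

**Corollary 1.** *Consider all parameter values with $I\preceq\Omega\preceq\kappa I$ and $k\operatorname{tr}B\le\epsilon_k|\pi|^2$, with no further restriction on $\beta$. If $L=o(k^2)$, the largest worst-case efficiency over all releases and estimators is $4\kappa/(\kappa+1)^2$. It is attained by ts2sls, which ignores the release.*

### 3.2 Strong reduced form

Under Assumption 2 the holder of sample 1 learns the direction of $\pi$ from $Y$. A loss remains, because the efficient weights now depend jointly on $A$ and $B$. From the vector $AY$ the analyst can compute
$$\hat\beta_w=\frac{w'Y}{w'X},\qquad w=\{(\kappa+1)I-A-\tilde\beta^2B\}Y.\tag{5}$$
Up to scale, this replaces $\Omega^{-1}$ by its linear Chebyshev approximation.

**Theorem 2.** *Consider the parameter values in Assumption 2.*

*(a) If $L=o(k^2)$, every release and estimator satisfy*
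$$\operatorname{eff}(\hat\beta)\le1-\Big(\frac{\rho^2}{2-\rho^2}\Big)^2.$$

*(b) If $L/k\to\infty$, there is a release from which (5) can be computed accurately enough to have at least this efficiency.*

*(c) If $L/k^2\to\infty$, some release and estimator have efficiency at least 1.*

## 4 Overidentification Test

The null hypothesis is (1) with Assumption 1. For a fixed $\gamma>0$, the alternatives have $\mathbb EY=\beta\pi+\delta$, where $(\beta,\pi,A,B)$ satisfies Assumption 1 and
$$\pi'A^{-1}\delta=0,\qquad \gamma\sqrt{2k}\le\delta'A^{-1}\delta\le2\gamma\sqrt{2k}.\tag{6}$$
The first condition defines $\beta$ under the alternative, and $\delta'A^{-1}\delta$ is the noncentrality.

A test has asymptotic level $\alpha\in(0,1)$ if the limit superior of its largest null rejection probability is at most $\alpha$. Its worst-case power is the infimum of its rejection probability over (6). For KGW's $J$-test this tends to $\Phi(\gamma-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$; see Appendix A.5.

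The Sargan statistic can be recentred and rescaled as in Bai and Saranadasa (1996). The resulting test rejects when
$$\frac{|Y-\tilde\beta X|^2-\operatorname{tr}A}{\sqrt{2\operatorname{tr}A^2}}>z_\alpha.\tag{7}$$
It needs two numbers from $A$, which take $O(\log k)$ bits when rounded to integers.

**Theorem 3.** *Consider this testing problem with $\mu^2/\sqrt k\to\infty$.*

*(a) If $L=o(\mu^4)$, then for every release, every test of asymptotic level $\alpha$ has worst-case power at most $\Phi(\gamma/\kappa-z_\alpha)+o(1)$.*

*(b) The test (7) has asymptotic level $\alpha$ and attains this bound.*

*(c) If $L/\mu^4\to\infty$, some release and test have asymptotic level $\alpha$ and worst-case power tending to $\Phi(\gamma-z_\alpha)$.*

When $\phi>0$, the thresholds for estimation and testing are both of order $k^2$, the size of the robust matrix itself. When $\phi=0$, testing needs fewer bits than estimation. Below its threshold, however, the test loses the full factor $\kappa$ at every value of $\phi$.

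## 5 Some Numerical Results

Table 1 evaluates the bounds. With $\kappa=4$ and a reduced-form $F$-statistic near 5, one extra vector raises the guaranteed efficiency from 0.64 to 0.88. Any further gain takes order $k^2$ bits.

**Table 1.** Minimax efficiency and power with a short release.

| $\kappa$ | $\phi=0$ (ts2sls) | $\phi=1$ | $\phi=4$ | Strong reduced form | Power |
|---|---|---|---|---|---|
| 2 | 0.889 | 0.926 | 0.963 | 0.997 | 0.344 |
| 4 | 0.640 | 0.760 | 0.880 | 0.952 | 0.153 |
| 10 | 0.331 | 0.554 | 0.777 | 0.747 | 0.081 |

*Notes:* Entries are the limits in Theorems 1–3. Power is at the 5% level, for the value of $\gamma$ at which the $J$-test has power 0.80.

These are worst cases over unstructured variance matrices. If $A$ is known to be diagonal, standard errors suffice. The bounds also disappear if the holder of sample 1 is shown the first-stage results before publishing. We have not determined the minimax values when $L$ is of exactly the threshold order.

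## Appendix

### A.1 What a short release cannot reveal

Write $\mathcal I$ for mutual information in nats, KL for Kullback–Leibler divergence and TV for total variation distance.

**Lemma 1.** *Let $O$ be Haar distributed on $SO(k)$, $k\ge3$, and let $\mathcal G$ be a random vector. On an extended probability space there is a Haar matrix $\tilde O$, independent of $\mathcal G$, with*
$$\mathbb E\|O-\tilde O\|_F^2\le\frac{8\,\mathcal I(O;\mathcal G)}{k-2}.$$

*Proof.* On a compact connected Riemannian manifold with Ricci curvature at least $r>0$, any law $Q$ and the uniform law $U$ satisfy $W_2^2(Q,U)\le2\,\mathrm{KL}(Q\|U)/r$, where $W_2$ is the Wasserstein distance (Otto and Villani, 2000). In the Frobenius metric, $SO(k)$ has Ricci curvature $(k-2)/4$ (Anderson, Guionnet and Zeitouni, 2010, Appendix F), and geodesic distance dominates $\|\cdot\|_F$.

Couple the conditional law of $O$ given $\mathcal G$ optimally with Haar measure. This can be done measurably (Villani, 2009, Corollary 5.22). The average of the divergences is $\mathcal I(O;\mathcal G)$. ∎

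The next lemma says that a small change in the variance of $X$ is invisible to the analyst if it preserves the trace.

**Lemma 2.** *Let $O$ be Haar on $SO(k)$, $k\ge3$, let $A$ be a function of $O$, and let $M$ be an $L$-bit release. Let $X=Ox$ and $Y=Oy$, where the pairs $(x_j,y_j)$ are centred normal, mutually independent and independent of $O$. Let their covariance matrices be*
$$\begin{pmatrix}\Gamma_j+D_j&C_j\\C_j&\Sigma_j\end{pmatrix}\text{ under }P,\qquad\begin{pmatrix}\Gamma_j&C_j\\C_j&\Sigma_j\end{pmatrix}\text{ under }P^*.$$
*Suppose that $\sum_jD_j=0$ and that, for some $v>0$, $K>1$ and $\eta\le1/2$,*
$$1\le\Sigma_j\le K,\qquad\Gamma_j\le Kv,\qquad\Gamma_j-C_j^2/\Sigma_j\ge2v,\qquad|D_j|\le\eta v.$$
*Then the two laws of $(X,Y,M,\xi)$ are within total variation distance $c_K\eta(1+\sqrt{L/k})$, where $c_K$ depends only on $K$.*

*Proof.* Rescale $X$ so that $v=1$, and let $D=\operatorname{diag}(D_j)$. We can write $X=G+\nu$, where $(O,G,Y)$ is distributed as $(O,X,Y)$ is under $P^*$ but with $\Gamma_j-1$ in place of $\Gamma_j$. Given $(O,G,Y,\xi)$, the vector $\nu$ is $\mathcal N(0,I+ODO')$ under $P$ and $\mathcal N(0,I)$ under $P^*$.

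Put $\mathcal G=(G,Y,M,\xi)$. The law of $(O,\mathcal G)$ is the same under $P$ and $P^*$, and it suffices to compare the two laws of $(\mathcal G,\nu)$.

Unconditionally, $Y$ and $G$ each have variance at most $KI$, so their joint differential entropy exceeds that of $\mathcal N(0,I_{2k})$ by at most $k\log K$. Given $O$ they are normal with $\operatorname{var}(Y\mid O)\succeq I$ and $\operatorname{var}(G\mid Y,O)\succeq I$, so their conditional entropy is at least that of $\mathcal N(0,I_{2k})$. By the chain rule,
$$\mathcal I(O;\mathcal G)\le k\log K+L\log2.\tag{A.1}$$

For $S_1,S_2\succeq I/2$, the two divergences between $\mathcal N(0,S_1)$ and $\mathcal N(0,S_2)$ sum to
$$\tfrac12\operatorname{tr}\{S_2^{-1}(S_1-S_2)S_1^{-1}(S_1-S_2)\}\le2\|S_1-S_2\|_F^2.$$
Pinsker's inequality therefore gives
$$\mathrm{TV}\{\mathcal N(0,S_1),\mathcal N(0,S_2)\}\le\|S_1-S_2\|_F.\tag{A.2}$$

Take $\tilde O$ from Lemma 1 and, given $(O,\tilde O,\mathcal G)$, draw $\tilde\nu\sim\mathcal N(0,I+\tilde OD\tilde O')$. By (A.2) and convexity of TV, the law of $(\mathcal G,\nu)$ under $P$ differs from that of $(\mathcal G,\tilde\nu)$ by at most
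$$\mathbb E\|ODO'-\tilde OD\tilde O'\|_F\le2\eta\,\mathbb E\|O-\tilde O\|_F\le2\eta\Big\{\frac{8(k\log K+L\log2)}{k-2}\Big\}^{1/2}.$$

The vector $\tilde\nu$ is independent of $\mathcal G$ and spherically symmetric. Its squared length is distributed as $|z|^2(1+\zeta)$, where $z\sim\mathcal N(0,I)$ and $\zeta=z'Dz/|z|^2$ is independent of $|z|$. Its law is thus the mixture over $\zeta$ of $\mathcal N(0,(1+\zeta)I)$. We have $|\zeta|\le\eta$ and, since $\operatorname{tr}D=0$,
$$\mathbb E\zeta^2=\frac{2\operatorname{tr}D^2}{k(k+2)}\le\frac{2\eta^2}k.$$
By (A.2), the mixture is within $\sqrt k\,\mathbb E|\zeta|\le\sqrt2\eta$ of $\mathcal N(0,I)$. The triangle inequality completes the proof. ∎

Below, $p_H$ denotes the squared-cosine density on $[-H,H]$. It vanishes at the endpoints and has Fisher information $O(H^{-2})$.

### A.2 Proof of Theorem 1(a)

*The design.* Let $a_j=\kappa$ for $\lfloor k/(\kappa+1)\rfloor$ indices and $a_j=1$ for the rest. The averages of $a_j$ and $a_j^2$ tend to $2\kappa/(\kappa+1)$ and $\kappa$. Define
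$$r_j=\frac2{2+\phi}\Big(1-a_j\frac{\sum_ia_i}{\sum_ia_i^2}\Big).$$
These numbers are bounded, and
$$\sum_ja_jr_j=0,\qquad\frac1k\sum_jr_j\to\frac{2\rho^2}{2+\phi},\qquad\frac1k\sum_jr_j^2\to\frac{4\rho^2}{(2+\phi)^2}.\tag{A.3}$$

Let $k\phi_k=\mu^2(1+\mu^{-1/2})$, so that $\phi_k\to\phi$. Fix $H$, and for $|h|\le H$ put
$$u=h/\sqrt{k\phi_k},\qquad\beta=1+u,\qquad t_j=1-r_ju.$$
Let $P_h$ be the following mixture of models (1). Draw $O$ from Haar measure and independent $x_j\sim\mathcal N(0,a_j\phi_kt_j)$. Set $A=O\operatorname{diag}(a_j)O'$, $B=0$ and $X=\pi=Ox$, and draw $Y\sim\mathcal N(\beta\pi,A)$. Since $\mu=O(\sqrt k)$,
$$\sigma_{2s}^{-2}=\sum_jx_j^2/a_j=k\phi_k\{1+O_p(\mu^{-1})\}.\tag{A.4}$$
Assumption 1 therefore holds with probability tending to one. Here and below, limits are uniform in $|h|\le H$.

*An indistinguishable experiment.* The law $P_h$ has the form in Lemma 2, with
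$$\Gamma_j=a_j\phi_k,\quad D_j=-a_j\phi_kr_ju,\quad C_j=\beta a_j\phi_kt_j,\quad\Sigma_j=a_j(1+\beta^2\phi_kt_j).$$
We have $\sum_jD_j=0$ by (A.3), and $\Gamma_j-C_j^2/\Sigma_j=a_j\phi_k\{1+o(1)\}/(1+\phi)$. For large $k$ the lemma applies with $v=\phi_k/\{4(1+\phi)\}$, $K=4\kappa(1+\phi)$ and $\eta=O(1/\mu)$.

Let $P_h^*$ be the corresponding law without the $D_j$. The laws of the analyst's observations under $P_h$ and $P_h^*$ differ in total variation by
$$O\big(\mu^{-1}+\sqrt{L/(k\mu^2)}\big)=o(1).\tag{A.5}$$

*Its information.* Under $P_h^*$, the law of $(O,x,\xi)$ does not depend on $h$, and
$$y_j\mid x_j\sim\mathcal N(\beta t_jx_j,\ a_jw_j),\qquad w_j=1+\beta^2\phi_kt_jr_ju.$$
The Fisher information for $h$ in $(O,X,Y,\xi)$ is thus
$$\frac1{k\phi_k}\sum_j\Big[\frac{\phi_k\{\partial_u(\beta t_j)\}^2}{w_j}+\frac{(\partial_uw_j)^2}{2w_j^2}\Big]=\frac1k\sum_j\Big[(1-r_j)^2+\frac{\phi_k}2r_j^2\Big]+o(1).$$
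By (A.3), this tends to $e_*=1-2\rho^2/(2+\phi)$.

*The risk.* Let $\bar h$ be the point of $[-H,H]$ nearest to $\sqrt{k\phi_k}(\hat\beta-1)$, and take $T\ge4H^2$. The truncated loss in (2) is at least
$$\min\{1,(k\phi_k\sigma_{2s}^2)^{-1}\}(\bar h-h)^2.$$
As $(\bar h-h)^2$ is bounded, (A.4) and (A.5) show that the supremum in (2) is at least
$$\int\mathbb E_{P_h^*}(\bar h-h)^2\,p_H(h)\,dh-o(1).$$
The van Trees inequality (Gill and Levit, 1995) bounds this integral below by the reciprocal of the average Fisher information plus the information of the prior, that is, by $1/\{e_*+o(1)+O(H^{-2})\}$. Let $k\to\infty$ and then $H\to\infty$. ∎

### A.3 Proof of Theorem 2(a)

*The design.* We split a tridiagonal matrix between the samples, as in Arjevani and Shamir (2015, Theorem 1), and rotate its blocks at random. Let $a=(\kappa+1)/2$ and fix $0<b<\rho a/\sqrt2$. Choose $\varepsilon>0$ so small that
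$$A_0=\begin{pmatrix}\varepsilon&0&0\\0&a/2&b\\0&b&a-\varepsilon\end{pmatrix},\qquad B_0=\begin{pmatrix}a-\varepsilon&b&0\\b&a/2&0\\0&0&\varepsilon\end{pmatrix}$$
are positive definite. Their sum has eigenvalues $a$ and $a\pm\sqrt2b$, all in $(1,\kappa)$.

We may take $k=3\ell$, since leftover coordinates can be given mean zero and independent errors of variance $a/2$ in each sample. For independent Haar matrices $O_1,O_2\in SO(\ell)$, set
$$U=\operatorname{diag}(I,O_1,O_2O_1),\qquad A=U(A_0\otimes I_\ell)U',\qquad B=U(B_0\otimes I_\ell)U'.$$
Then $A$ depends only on $O_2$, and $B$ only on $O_1$.

Let $\iota_\ell$ and $\iota$ be the first unit vectors of $\mathbb R^\ell$ and $\mathbb R^3$. The matrix $V=U(I_3\otimes\iota_\ell)$ has orthonormal columns and satisfies $AV=VA_0$ and $BV=VB_0$. Its first column $V\iota$ is nonrandom.

Let $N=k^2/\epsilon_k$, $\beta=1+h/N$ and $\pi=NV\iota+\theta$, with $h,\theta_1,\dots,\theta_k$ drawn independently from $p_H$. For large $k$, all these values satisfy Assumption 2. Uniformly over them,
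$$\frac1{N^2\sigma_{2s}^2}\to\iota'(A_0+B_0)^{-1}\iota=\frac{a^2-b^2}{a(a^2-2b^2)}.\tag{A.6}$$

*The score.* Write $e=Y-\beta\pi$ and $f=X-\pi$, and fix $z\in\mathbb R^3$. Given $O_1,O_2$, the derivative of the log joint density of $(h,\theta,X,Y)$ in the direction $(1,Vz)$ of $(h,\theta)$ is
$$\mathcal S=(\iota+z)'A_0^{-1}V'e+z'B_0^{-1}V'f+\mathcal R.$$
The remainder $\mathcal R$ consists of the prior score and the term $(\theta+hVz)'A^{-1}e/N$. Its $L^2$ norm is $O(1/H)+o(1)$.

Let $\bar h$ be the point of $[-H,H]$ nearest to $N(\hat\beta-1)$. Integration by parts gives $\mathbb E[(\bar h-h)\mathcal S]=1$.

*A term that the analyst cannot use.* The score contains the term $(z_3/\varepsilon)f_3'O_2O_1\iota_\ell$, where $f_3\sim\mathcal N(0,\varepsilon I)$ is the third block of $f$ and is independent of $O_1$. Put $\mathcal G=(h,\theta,Y,M,\xi)$ and $\bar O=\mathbb E[O_2\mid\mathcal G]$.

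The pair $(O_1,f)$ is independent of $(O_2,\mathcal G)$, and $\bar h-h$ is a function of $(\mathcal G,O_1,f)$. In this term we may therefore replace $O_2$ by $\bar O$ without changing $\mathbb E[(\bar h-h)\mathcal S]$.

The entropy argument for (A.1), applied to $e$, gives $\mathcal I(O_2;\mathcal G)=O(k+L)$. A Haar matrix has mean zero, so $\bar O=\mathbb E[O_2-\tilde O\mid\mathcal G]$ with $\tilde O$ from Lemma 1. By Jensen's inequality,
$$\mathbb E(f_3'\bar OO_1\iota_\ell)^2=\frac\varepsilon\ell\,\mathbb E\|\bar O\|_F^2=O\Big(\frac{k+L}{k^2}\Big)\to0.$$

*The risk.* The Cauchy–Schwarz inequality now yields
$$1\le\{\mathbb E(\bar h-h)^2\}^{1/2}\{q(z)^{1/2}+O(1/H)+o(1)\},$$
where
$$q(z)=(\iota+z)'A_0^{-1}(\iota+z)+z'B_0^{-1}z-z_3^2/\varepsilon.$$
Minimizing over $z_3$ leaves the sum of the two quadratic forms defined by the inverses of the upper-left $2\times2$ blocks of $A_0$ and $B_0$. Minimizing next over $(z_1,z_2)$ gives the first diagonal entry of the inverse of the sum of those blocks, which is $a/(a^2-b^2)$.

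Take the minimizing $z$, treat the truncation as in A.2, and use (A.6). Letting $k\to\infty$ and then $H\to\infty$ gives
$$\operatorname{eff}(\hat\beta)\le\frac{a^2(a^2-2b^2)}{(a^2-b^2)^2}=1-\Big(\frac{b^2}{a^2-b^2}\Big)^2.$$
Finally let $b^2\uparrow\rho^2a^2/2$. ∎

### A.4 Proof of Theorem 3(a)

Fix $\varepsilon\in(0,1/4)$ and let $\ell=\lfloor\varepsilon k\rfloor$. Let $a_j=1$ for $j\le\ell$ and $a_j=\kappa$ otherwise. Take $A=O\operatorname{diag}(a_j)O'$ with $O$ Haar, $B=0$, $X=\pi=Ox$ and $Y=Oy$. Put
$$\phi_k=\frac{3\mu^2}{2k},\qquad\bar\gamma=\frac\gamma{1-2\varepsilon},\qquad\tau=\bar\gamma\sqrt{2/k},\qquad q_j=\varepsilon+(1-\varepsilon)\frac k\ell1_{(j\le\ell)}.$$
Then $\sum_jq_j=k$, the $q_j$ are bounded, and $\tau/\phi_k=O(\sqrt k/\mu^2)\to0$. We use three laws, each with independent coordinates.

*The null mixture $P_0$.* Let $x_j\sim\mathcal N(0,a_j\phi_k)$, with $y_j-x_j\sim\mathcal N(0,a_j)$ independent of $x_j$. With $\beta=1$, Assumption 1 holds with probability tending to one. The test therefore rejects with probability at most $\alpha+o(1)$.

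*An auxiliary law $P_1^*$.* This is $P_0$ with the variance of $y_j-x_j$ increased to $a_j+\tau$. The most powerful test of $P_0$ against $P_1^*$, even with $O$ observed, rejects for large values of $\sum_j(y_j-x_j)^2/\{a_j(a_j+\tau)\}$. By the central limit theorem, our test thus rejects under $P_1^*$ with probability at most $\Phi(\Delta-z_\alpha)+o(1)$, where
$$\Delta^2=\lim\frac{\tau^2}2\sum_ja_j^{-2}=\bar\gamma^2\Big(\varepsilon+\frac{1-\varepsilon}{\kappa^2}\Big).$$

*The alternative mixture $P_1$.* Draw centred normal pairs $(m_j,d_j)$ with
$$\operatorname{var}(m_j)=a_j\phi_k+\tau,\qquad\operatorname{cov}(m_j,d_j)=\tau,\qquad\operatorname{var}(d_j)=\tau q_j.$$
This is possible once $\varepsilon\phi_k\ge\tau$. Set $x_j=m_j-d_j$ and draw $y_j\sim\mathcal N(m_j,a_j)$. Computing means and variances gives
$$\sum_j\frac{x_j^2}{a_j}=\tfrac32\mu^2\{1+o_p(1)\},\qquad\sum_j\frac{x_jd_j}{a_j}=O_p(\sqrt k),\qquad\sum_j\frac{d_j^2}{a_j}=\tau\sum_j\frac{q_j}{a_j}+O_p(1).$$

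Let $\beta-1$ be the ratio of the second sum to the first, and let $\delta=O\{d-(\beta-1)x\}$. Then the reduced form is $\beta\pi+\delta$, with $\pi'A^{-1}\delta=0$ and $\beta\to_p1$. Moreover,
$$\delta'A^{-1}\delta=\sum_jd_j^2/a_j-O_p(k/\mu^2)=\tau\sum_jq_j/a_j+o_p(\sqrt k).$$
The leading term lies between $(1-\varepsilon)\bar\gamma\sqrt{2k}$ and $\bar\gamma\sqrt{2k}$. Since $\gamma<(1-\varepsilon)\bar\gamma$ and $\bar\gamma<2\gamma$, Assumption 1 and (6) hold with probability tending to one.

*Comparison.* The laws $P_1$ and $P_1^*$ have the form in Lemma 2, with
$$\Gamma_j=C_j=a_j\phi_k,\qquad\Sigma_j=a_j(1+\phi_k)+\tau,\qquad D_j=\tau(q_j-1).$$
The lemma applies with $v=\phi_k/\{2(1+\phi_k)\}$, bounded $K$ and $\eta=O(\sqrt k/\mu^2)$. The rejection probabilities under the two laws therefore differ by $O\{(\sqrt k+\sqrt L)/\mu^2\}=o(1)$.

Worst-case power is thus at most $\Phi(\Delta-z_\alpha)+o(1)$, and $\Delta\to\gamma/\kappa$ as $\varepsilon\downarrow0$. ∎

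### A.5 Attaining the bounds

We combine random projections with unbiased random rounding, as used by Alistarh et al. (2017).

**Lemma 3.** *Let $L/k\to\infty$ and $\|A\|\le\kappa$, and let $\Psi$ be a symmetric matrix determined by $A$, with $\|\Psi\|\le1$. For large $k$ there is an $L$-bit release giving a vector $\widehat{\Psi Y}$ and a matrix $\hat\Psi$ such that, conditionally on $(X,Y)$ and for every vector $x$,*
$$\mathbb E\{x'(\widehat{\Psi Y}-\Psi Y)\}^2\le\frac{C|x|^2|Y|^2}L,\qquad\mathbb E\{x'(\hat\Psi-\Psi)x\}^2\le\frac{Ck|x|^4}L,$$
*with $C$ an absolute constant. It also gives the integers nearest to $\operatorname{tr}A$, $\operatorname{tr}A^2$ and $kY'\Psi Y/|Y|^2$.*

*Proof.* For $|p|=\sqrt k$, round the coordinates of $\Psi p$ independently to adjacent integers, preserving their means. The result $q$ satisfies $\operatorname{var}(x'q)\le|x|^2/4$ and $\sum_j|q_j|\le2k$. With a sign bit, a unary magnitude and a stop bit per coordinate, it takes at most $4k$ bits.

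Let $s=\lfloor L/(9k)\rfloor$. Send $s$ independent roundings for $p=\sqrt kY/|Y|$, and let $\widehat{\Psi Y}$ be their mean times $|Y|/\sqrt k$. This gives the first bound.

Send also one rounding $q_i$ for each of $s$ independent public random sign vectors $p_i$, and let $\hat\Psi=s^{-1}\sum_iq_ip_i'$. This is unbiased for $\Psi$. Since $\mathbb E(x'p_i)^4\le3|x|^4$ for every $x$, the Cauchy–Schwarz inequality gives $\mathbb E(x'q_i)^2(x'p_i)^2\le(3+\tfrac14)|x|^4$, and the second bound follows.

At least $L/9$ bits remain for the three integers, which need $O(\log k)$. ∎

All our estimators are equivariant, and all our tests invariant, under $(X,B)\mapsto(\beta X,\beta^2B)$. Under either assumption we may therefore set $\beta=1$ and write $Y=m+e$ and $X=m+f$, adding $\delta$ to $Y$ under (6).

The expansions below hold along every sequence of admissible parameter values. To bound the risk (2) it is enough to bound the variance of the leading term, because the truncated loss is bounded and Lipschitz.

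**Proof of Theorem 1(b) and (c).** Assumption 1 gives $|m|\asymp\mu$, $\lambda\sigma_{2s}\to1$ and $|f|^2=o_p(\mu)$. For any nonrandom $W$ of bounded norm, it also gives $m'Wf=o_p(\mu)$ and $e'Wf=o_p(\mu)$. Hence
$$X'WX=m'Wm+o_p(\mu),\qquad X'W(Y-X)=m'We+o_p(\mu),\tag{A.7}$$
and in particular $\tilde\beta\to_p1$.

Let $\omega=\lambda^2/(\lambda^2+2k)$ and $W=cI+\omega R$, whose eigenvalues lie in $[1/\kappa,1]$. Since $F_y=1+\lambda^2/k+O_p(k^{-1/2})$, we have $\hat\omega-\omega=O_p(k^{-1/2})$. From (4),
$$\hat\beta_{rf}-1=\frac{c\tilde\beta X'(Y-X)+\hat\omega\{Y'R(Y-X)-\operatorname{tr}(RA)\}}{cX'Y+\hat\omega X'RY}=\frac{\psi+o_p(\mu)}{m'Wm\,\{1+o_p(1)\}}.$$
The expression in braces in the first numerator is $O_p(\sqrt k)$, so replacing $\hat\omega$ by $\omega$ there costs only $O_p(1)$.

We have $\operatorname{cov}(\psi,S)=m'Wm$. The leading term of $(\hat\beta_{rf}-1)/\sigma_{2s}$ is $\lambda\psi/m'Wm$, whose variance is therefore $1/\operatorname{corr}^2(\psi,S)$. Inequality (3) and $\lambda\ge\mu$ give the stated efficiency.

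Now apply Lemma 3 with $\Psi=A^{-1}$, noting that $|Y|^2=O_p(k)$. The error in $X'RY$ is $O_p(\mu\sqrt{k/L})=o_p(\mu)$, and the errors in $Y'RY$ and $\operatorname{tr}(RA)$ are $O_p(1)$. The expansion is unchanged, which proves (b).

For (c), use $X'\widehat{\Psi Y}/X'\hat\Psi X$. The error in its denominator is $O_p(\mu^2\sqrt{k/L})=o_p(\mu)$. By (A.7), the estimator equals $1+S/\lambda^2+o_p(1/\mu)$. ∎

**Proof of Corollary 1.** Given $L=o(k^2)$, take $\mu^2=\sqrt{L+k}$. Then $\mu\to\infty$, $\phi=0$ and $L=o(k\mu^2)$. Theorem 1(a) with $B=0$ bounds the efficiency by $1-\rho^2$.

Conversely, for general $\beta$ let $g=Y-\beta X\sim\mathcal N(0,\Omega)$. We have $|X-\pi|=o_p(|\pi|/\sqrt k)$ and $|g|=O_p(\sqrt k)$, so
$$|\pi|(\tilde\beta-\beta)=\pi'g/|\pi|+o_p(1).$$
Also $\sigma_{2s}^{-1}\le|\pi|$. The result follows from the Kantorovich inequality $(\pi'\Omega\pi)(\pi'\Omega^{-1}\pi)\le|\pi|^4(\kappa+1)^2/(4\kappa)$. ∎

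**Proof of Theorem 2(b) and (c).** With $\beta=1$, we have $|e|,|f|=O_p(\sqrt k)$, $k=o(|m|)$ and $\tilde\beta-1=O_p(\sqrt k/|m|)$. Let $W=(\kappa+1)I-\Omega$ and $g=e-f$. Then $|w-Wm|=O_p(\sqrt k)$, so
$$\hat\beta_w-1=\frac{w'g}{w'X}=\frac{m'Wg+o_p(|m|)}{m'Wm\,\{1+o_p(1)\}}.$$
Using Lemma 3 with $\Psi=A/\kappa$ changes $w'g$ by $O_p(|m|\sqrt{k/L})$ and $w'X$ by $O_p(|m|^2/\sqrt L)$. Both changes are negligible.

As before, the efficiency of the leading term is the squared correlation of $m'Wg$ with $m'\Omega^{-1}g$. With $a=(\kappa+1)/2$, the eigenvalues of $W\Omega$ lie in $[a^2(1-\rho^2),a^2]$. After multiplying $W$ by $2/\{a^2(2-\rho^2)\}$, they lie within $\rho^2/(2-\rho^2)$ of 1. The first inequality in (3), applied to these two variables, gives (b).

For (c), the symmetric matrices of norm at most $\kappa$ have an $\eta$-net in operator norm with at most $(1+2\kappa/\eta)^{k^2}$ points, by the usual volume argument. The release can thus give a nonrandom $\hat A$ with $\|\hat A-A\|\to0$. Take $w=(\hat A+\tilde\beta^2B)^{-1}Y$. The same expansion holds with $W=(\hat A+B)^{-1}$, and $\|W-\Omega^{-1}\|\to0$. ∎

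**Proof of Theorem 3(b) and (c).** Let $W$ be nonrandom with eigenvalues in $[1/(2\kappa),1]$. With $g=\delta+e-f$, put
$$Q_W=\min_b(Y-bX)'W(Y-bX)=g'Wg-\frac{(X'Wg)^2}{X'WX}.$$
We have $|\delta|=O(k^{1/4})$ and $|f|=o_p(k^{1/4})$, and $e$ is independent of $f$. It follows that $g'Wg=e'We+\delta'W\delta+o_p(\sqrt k)$. Since also $|f|/|m|\to_p0$,
$$\frac{X'Wg}{\sqrt{X'WX}}=\frac{m'W\delta}{\sqrt{m'Wm}}+o_p(k^{1/4}).$$
Therefore
$$Q_W=e'We+\min_b(\delta-bm)'W(\delta-bm)+o_p(\sqrt k).\tag{A.8}$$

For $W=I$, the minimum in (A.8) is zero under the null. Under (6) it is at least $\delta'A^{-1}\delta\ge\gamma\sqrt{2k}$, because $I\succeq A^{-1}$ and $m'A^{-1}\delta=0$. By Lyapunov's theorem, $(e'e-\operatorname{tr}A)/\sqrt{2\operatorname{tr}A^2}$ is asymptotically standard normal. As $\operatorname{tr}A^2\le\kappa^2k$, part (b) follows.

For $W=A^{-1}$, (A.8) gives
$$Q_{A^{-1}}=e'A^{-1}e+\delta'A^{-1}\delta+o_p(\sqrt k),\qquad e'A^{-1}e\sim\chi^2_k.$$
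Rejecting when $Q_{A^{-1}}>k+z_\alpha\sqrt{2k}$ thus has asymptotic level $\alpha$ and worst-case power tending to $\Phi(\gamma-z_\alpha)$. Now
$$Q_{A^{-1}}=Y'A^{-1}Y-\frac{(X'A^{-1}Y)^2}{X'A^{-1}X},$$
where $X'A^{-1}Y$ and $X'A^{-1}X$ both equal $\lambda^2\{1+o_p(1)\}$. Lemma 3 with $\Psi=A^{-1}$ gives this statistic with error $O_p(1+\mu^2\sqrt{k/L})=o_p(\sqrt k)$, which proves (c).

Finally, $\tilde\beta\to_p1$ under both hypotheses. With probability tending to one, KGW's $J$-statistic therefore lies between $Q_{(A+2B)^{-1}}$ and $Q_{A^{-1}}$. The difference of these two weight matrices is positive semidefinite, with norm $o(1)$ and trace $o(\sqrt k)$. By (A.8), $J=Q_{A^{-1}}+o_p(\sqrt k)$, which gives the benchmark power stated in Section 4. ∎
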